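# A 3-Approximation Algorithm for the $k$-Product Uncapacitated Facility Location Problem with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the metric $k$-product uncapacitated facility location problem with penalties. A site can be opened for at most one of $k$ products, at a cost depending on the site and the product. A client either receives all $k$ products or is rejected at a given penalty. The objective is the sum of the opening, service and penalty costs. Yang and Luo gave a $(2k+1)$-approximation algorithm that runs in polynomial time for fixed $k$, and asked whether a ratio independent of $k$ is possible. We give a deterministic 3-approximation algorithm that runs in polynomial time even when $k$ is part of the input. It combines threshold rounding with an ascending auction in which the products compete for the sites. We also show that the integrality gap of the linear relaxation of Yang and Luo lies between $3-4/\sqrt{k}$ and $3$. Hence 3 is the best constant that can be proved against this relaxation for all $k$.

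**Keywords** $k$-product · Facility location · Penalty · Auction · Integrality gap · Approximation algorithm

**Mathematics Subject Classification** 90B80 · 90C10 · 68W25

## 1 Introduction

In the uncapacitated facility location problem, one opens facilities and connects clients to them at minimum total cost. For metric service costs, Shmoys et al. [1] obtained the first constant ratio, and a long series of improvements led to the ratio 1.488 of Li [2]. Guha and Khuller [3] proved a hardness threshold of about 1.463. This threshold was recently attained by Hajiaghayi et al. [4], building on work of OpenAI [5].

In the $k$-product version, every client needs $k$ products and no site can supply more than one. Huang and Li [6] gave a $(2k+1)$-approximation algorithm for the metric case. Without penalties, the problem is a special case of metric data placement. For that problem, Baev et al. [7] obtained the ratio 10, Swamy [8] the ratio 8, and Etesami [9] the ratio $1+2\mathrm e\approx 6.44$. Etesami [10] also obtained the ratio 3 when there are no opening costs and each client has the same demand for all products.

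Penalties were introduced into facility location by Charikar et al. [11], and improved algorithms for one product were given by Li et al. [12], among others. Constant ratios are also known for matroid median with penalties [8, 13]. In terms of data placement, these results allow each request for a single product to be rejected separately.

Yang and Luo [14] introduced the $k$-product uncapacitated facility location problem with penalties ($k$-PUFLPWP), in which a client is served with all products or with none. They proved the ratio $2k+1$ for fixed $k$, which to our knowledge is still the best bound for $k\geqslant 2$. They left open whether the dependence on $k$ can be removed. The data placement results do not settle this question. With all-or-nothing penalties, the usual relaxation has integrality gap at least $k$ (Sect. 2). Moreover, if different clients may need different sets of products, no constant ratio is possible unless $\mathrm P=\mathrm{NP}$ (Sect. 4).

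In this paper, we answer the question. For metric service costs and arbitrary non-negative opening costs and penalties, we prove the following.

- There is a deterministic 3-approximation algorithm for the $k$-PUFLPWP, with running time polynomial in the input size, including $k$ (Theorem 2). This improves the ratio of [14] for every $k\geqslant2$.
- For every $\varepsilon>0$, a solution of cost at most $3+\varepsilon$ times the value of the relaxation of [14] can be found in time polynomial in the input size and $1/\varepsilon$ (Corollary 1).
- The integrality gap of this relaxation is at most 3 and at least $3-4/\sqrt k$ (Theorem 3).

Several ingredients come from earlier work. The radii, and the rule of opening a site of smallest radius first, adapt the algorithm of Mettu and Plaxton [15]. Raising prices in small steps follows the auctions of Kelso and Crawford [16] and Bertsekas [17]. Giving a site to a product whose nearest copy is far away appears in Ko and Rubenstein [18]. Lemma 4 is related to the way clients offer their savings in the greedy algorithm of Jain et al. [19]. The random rejection threshold is a standard device due to Goemans (see [20, Sect. 5.7] and [12]).

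The main new point is that the price of a site is split among the clients in a way that is the same for all products. These shares cancel client by client. We can therefore compare our solution with fractional solutions that overload the sites, and these are exactly what the rejection step produces.

Section 2 states the problem and its relaxation. Section 3 presents the algorithm and its analysis. Section 4 contains the lower bounds, and Sect. 5 gives some closing remarks.

## 2 The Formulation for the $k$-PUFLPWP

Let $I$ be a set of $m$ sites, $J$ a set of $n\geqslant1$ clients, and $[k]=\{1,\dots,k\}$ the set of products. We assume $m\geqslant k$, since otherwise every client must be rejected. The data are rational, and as in [14] they satisfy the following conditions:

(a) opening site $i$ for product $l$ costs $f_{li}\geqslant0$;

(b) the service costs $c_{ij}\geqslant 0$ are defined for all $i,j\in I\cup J$, are symmetric, vanish for $i=j$, and satisfy the triangle inequality;

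(c) rejecting client $j$ costs $e_j\geqslant0$.

Write $c(j,O)=\min_{i\in O}c_{ij}$, with $c(j,\varnothing)=\infty$, and write $t^+=\max\{t,0\}$. A solution consists of a set $A\subseteq J$ of accepted clients and pairwise disjoint sets $O_1,\dots,O_k\subseteq I$, where the sites in $O_l$ supply product $l$. Its cost is

$$\sum_{l}\sum_{i\in O_l}f_{li}+\sum_{j\in A}\sum_{l}c(j,O_l)+\sum_{j\notin A}e_j .$$

Let $\mathrm{OPT}$ be the minimum cost. We use the following linear program.

$$\text{(P)}\qquad Z_{\rm LP}=\min\ \sum_{l,i}f_{li}y_{li}+\sum_{l,i,j}c_{ij}x_{lij}+\sum_je_jz_j$$

$$\text{s.t.}\quad \sum_{i\in I}x_{lij}=1-z_j,\qquad \forall\, l\in[k],\ j\in J; \tag{1}$$

$$\sum_{l\in [k]}x_{lij}\leqslant 1-z_j,\qquad \forall\, i\in I,\ j\in J; \tag{2}$$

$$0\leqslant x_{lij}\leqslant y_{li},\quad z_j\geqslant0,\qquad \forall\, l\in[k],\ i\in I,\ j\in J. \tag{3}$$

Here $z_j$ indicates rejection, $y_{li}$ indicates that site $i$ supplies product $l$, and $x_{lij}$ indicates that client $j$ receives product $l$ from site $i$. Constraint (2) says that a client receives at most one product from a site, and none if it is rejected. Thus $Z_{\rm LP}\leqslant \mathrm{OPT}$. Note that (P) does not contain the site constraints $\sum_l y_{li}\leqslant1$.

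A *sequence* is a tuple $s=(s^1,\dots,s^k)$ of distinct sites. The relaxation used in [14], called (P2) there, has a variable $x_{sj}\geqslant0$ of cost $\sum_l c_{s^lj}$ for each sequence and client. Its constraints are $\sum_sx_{sj}+z_j=1$, $\sum_{s:s^l=i}x_{sj}\leqslant y_{li}$ and $y,z\geqslant0$.

**Lemma 1** *The relaxation of [14] has optimal value $Z_{\rm LP}$.*

*Proof* Given a solution of that relaxation, $x_{lij}=\sum_{s:s^l=i}x_{sj}$ defines a solution of (P) of the same cost. Conversely, take a solution of (P) and a client $j$ with $z_j<1$. The $k\times m$ matrix $(x_{lij}/(1-z_j))_{l,i}$ has row sums 1 and column sums at most 1. By the integrality of the bipartite matching polytope, it is a convex combination of incidence matrices of sequences. Multiplying the coefficients by $1-z_j$ gives the values $x_{sj}$. If $z_j=1$, take all $x_{sj}=0$. ∎

Unlike the sequence formulation, (P) has polynomial size for every $k$.

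Constraint (2) cannot be replaced by the site constraints used in data placement. Take one client with penalty 1, $k-1$ sites at its location and one site at distance 1, with all opening costs zero. Then $\mathrm{OPT}=1$. Now set $x_{lij}=y_{li}=1/k$ on the $k-1$ near sites and $z_j=1/k$. This satisfies (1), (3) and the site constraints at cost $1/k$.

For the proof of Theorem 2 we slightly extend the model. We allow $f_{li}=\infty$, provided that some sequence $s$ has $f_{ls^l}<\infty$ for all $l$. Pairs $(l,i)$ of infinite cost are forbidden and are omitted from (P) and from all sums. A site is *reserved* if its opening cost is zero for one product and infinite for all the others. Put $\kappa_i=1$ if $i$ is reserved and $\kappa_i=3$ otherwise. For a feasible solution $(x,y,z)$ of (P), define

$$F=\sum_{l,i}f_{li}y_{li},\qquad C=\sum_{l,i,j}c_{ij}x_{lij},\qquad D=\sum_{l,i,j}\kappa_ic_{ij}x_{lij},\qquad E=\sum_je_jz_j .$$

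Then $C\leqslant D\leqslant3C$.

## 3 Approximation Algorithm for the $k$-PUFLPWP

We first describe an auction that serves a given nonempty set $A$ of clients. Define

$$g_i(r)=\sum_{j\in A}(r-2c_{ij})^+,\qquad i\in I,\ r\geqslant0 .$$

Each $g_i$ is continuous, piecewise linear, nondecreasing and unbounded. Its slopes are at most $n$, and $g_i(0)=0$.

Every site has a *level* $U_i\geqslant0$, and we regard $g_i(U_i)$ as its price. The *radius* of site $i$ for product $l$ is

$$R_{li}=\min\{r\geqslant U_i:\ g_i(r)\geqslant g_i(U_i)+f_{li}\},$$

with $R_{li}=\infty$ if $f_{li}=\infty$. The radius is nondecreasing in $U_i$. If $f_{li}$ is finite, then

$$g_i(R_{li})-g_i(U_i)=f_{li}. \tag{4}$$

**Procedure Auction**$(A,\delta)$, where $\delta>0$

**Step 1** Set $U_i=0$ for all sites and $O_l=\varnothing$ for all products. We say that $l$ *holds* the sites in $O_l$.

**Step 2** Call site $i$ *eligible* for product $l$ if $R_{li}<c(i,O_l)$. If no product has an eligible site, return $O_1,\dots,O_k$.

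**Step 3** Take any product $l$ that has an eligible site. Among the sites eligible for $l$, let $h$ minimize $R_{lh}$. Product $l$ *buys* $h$: record $r_h:=R_{lh}$, take $h$ away from its current holder if it has one, and add $h$ to $O_l$. Then increase $U_h$ by $\delta$, recompute the radii at $h$, and go to Step 2.

The main algorithm receives a feasible solution $(x,y,z)$ of (P) and a rational number $\eta>0$.

**Algorithm G**

**Step 1** Put $M=3(F+C+E)+2\eta$ and $\delta=\eta/(2mn)$. Replace each service cost $c_{ij}$ by $\min\{c_{ij},M\}$ and each finite opening cost $f_{li}$ by $\min\{f_{li},M\}$. This preserves condition (b) and the set of reserved sites.

**Step 2** For each $j\in J$ with $z_j<1$, let $A=\{j'\in J: z_{j'}\leqslant z_j\}$. Form a candidate solution that accepts $A$ and opens the sites returned by Auction$(A,\delta)$. Add the candidate that rejects every client and opens nothing.

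**Step 3** Output a candidate of minimum cost with respect to the truncated data.

We now analyze the auction. Levels, and hence radii, never decrease. The sets $O_l$ are always disjoint, and a site that has been bought is held by some product from then on. In particular, a site without a holder has level zero. We order the sites of $O_l$ by the time of their most recent purchase.

**Lemma 2** *Whenever Step 2 of the auction is reached, the following hold for every product $l$ and every $h\in O_l$:*

*(i) $r_h\leqslant R_{li}+c_{hi}$ for every site $i$;*

*(ii) $r_h<c_{hh'}$ for every $h'\in O_l$ that precedes $h$;*

*(iii) $U_h\leqslant r_h+\delta$ and $f_{lh}=g_h(r_h)-g_h(U_h-\delta)$.*

*Proof* Consider the moment just before the most recent purchase of $h$. Let $O'_l$ and $R'_{li}$ be the holdings and the radii of $l$ at that moment. Since $h$ was eligible, $r_h<c(h,O'_l)$. Every $h'$ that precedes $h$ belongs to $O'_l$, which proves (ii).

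For (i), it suffices to show $r_h\leqslant R'_{li}+c_{hi}$, because $R'_{li}\leqslant R_{li}$. This is clear if $R'_{li}\geqslant r_h$. Otherwise, by the choice of $h$, site $i$ was not eligible. Hence

$$r_h<c(h,O'_l)\leqslant c_{hi}+c(i,O'_l)\leqslant c_{hi}+R'_{li}.$$

Finally, the level of $h$ at that moment was $U_h-\delta$. So (iii) follows from the definition of the radius and (4). ∎

**Lemma 3** *Suppose that $\delta$, all service costs and all finite opening costs are at most $M$. Then the auction stops after at most $m\,(1+5(k+1)M/\delta)$ purchases, and every returned set $O_l$ is nonempty.*

*Proof* If $U_i$ is replaced by $U_i+3M$, each term of $g_i(U_i)$ grows by at least $M$. Therefore

$$R_{li}\leqslant U_i+3M\qquad\text{whenever } f_{li}<\infty. \tag{5}$$

We claim that every purchase records a radius of at most $5(k+1)M$. If the buyer already holds a site, the recorded radius is less than $M$ by eligibility. So suppose that the buyer $l_1$ holds nothing, and consider the state just before the purchase.

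Fix a sequence $s$ with $f_{ls^l}<\infty$ for all $l$. For $a=1,2,\dots$, put $i_a=s^{l_a}$. If $i_a$ is held by a product that holds no other site, call this product $l_{a+1}$ and continue. Otherwise stop.

The products $l_1,l_2,\dots$ are distinct. Indeed, $l_1$ cannot recur because it holds nothing. Also, $l_{a+1}=l_{b+1}$ implies $i_a=i_b$ and hence $l_a=l_b$. Thus the process stops at some index $t\leqslant k$.

If $i_t$ has no holder, then $U_{i_t}=0$. Otherwise its holder $l'$ has at least two sites. Let $h$ be the last site of $O_{l'}$. By Lemma 2(ii) and (iii), $r_h<M$ and $U_h\leqslant2M$, so $R_{l'h}\leqslant5M$ by (5). Lemma 2(i) and (iii) then give $r_{i_t}\leqslant6M$ and $U_{i_t}\leqslant7M$.

For $a<t$, site $i_a$ is held by $l_{a+1}$. By Lemma 2(iii), Lemma 2(i) and (5),

$$U_{i_a}\leqslant r_{i_a}+M\leqslant R_{l_{a+1}i_{a+1}}+2M\leqslant U_{i_{a+1}}+5M .$$

It follows that $U_{i_1}\leqslant(5k+2)M$ and $R_{l_1i_1}\leqslant5(k+1)M$. Site $i_1$ is eligible for $l_1$, and $l_1$ buys an eligible site of smallest radius. This proves the claim.

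The level of a site just before a purchase is at most the recorded radius, and the purchase raises it by $\delta$. Hence each site is bought at most $1+5(k+1)M/\delta$ times. At termination $O_l\neq\varnothing$, since otherwise $s^l$ would be eligible for $l$. ∎

From now on, $U_i$, $R_{li}$, $r_h$ and $O_l$ denote final values. For $j\in A$ and $l\in[k]$, define

$$v_{lj}=c(j,O_l)+\sum_{h\in O_l}(r_h-2c_{hj})^+ .$$

This is the service cost of client $j$ for product $l$, plus its payments toward the sites that $l$ holds.

**Lemma 4** *For every $j\in A$, $l\in[k]$ and $i\in I$, we have $v_{lj}\leqslant R_{li}+c_{ij}$.*

*Proof* Let $h_1,\dots,h_t$ be the sites $h\in O_l$ with $r_h>2c_{hj}$, in their order in $O_l$. If $t=0$, then, because $i$ is not eligible at termination,

$$v_{lj}=c(j,O_l)\leqslant c_{ij}+c(i,O_l)\leqslant c_{ij}+R_{li}.$$

Let $t\geqslant1$ and write $d_a=c_{h_aj}$. For $a\geqslant2$, Lemma 2(ii) and the triangle inequality give $r_{h_a}<d_{a-1}+d_a$. Equivalently, $r_{h_a}-2d_a<d_{a-1}-d_a$. Since $c(j,O_l)\leqslant d_t$, we obtain

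$$v_{lj}\leqslant d_t+(r_{h_1}-2d_1)+\sum_{a=2}^t(d_{a-1}-d_a)=r_{h_1}-d_1 .$$

By Lemma 2(i), $r_{h_1}-d_1\leqslant R_{li}+c_{h_1i}-c_{h_1j}\leqslant R_{li}+c_{ij}$. ∎

The next lemma is the key step. It places no restriction on $\sum_l\bar y_{li}$.

**Lemma 5** *Let $(\bar x,\bar y)$ be defined on the pairs $(l,i)$ of finite cost. Suppose that for all $j\in A$, $l\in[k]$ and $i\in I$,*

$$\sum_{i'}\bar x_{li'j}=1,\qquad \sum_{l'}\bar x_{l'ij}\leqslant1,\qquad 0\leqslant\bar x_{lij}\leqslant\bar y_{li}.$$

*Then the output of Auction$(A,\delta)$ satisfies*

$$\sum_l\sum_{h\in O_l}f_{lh}+\sum_{j\in A}\sum_lc(j,O_l)\leqslant\sum_{l,i}f_{li}\bar y_{li}+\sum_{j\in A}\sum_{l,i}\kappa_ic_{ij}\bar x_{lij}+2mn\delta. \tag{6}$$

*Proof* For $j\in A$, define

$$u_{ij}=(U_i-2c_{ij})^+,\qquad w_{lij}=(R_{li}-2c_{ij})^+-u_{ij}.$$

Both are non-negative, and $u_{ij}$ does not depend on the product. By (4), $\sum_{j\in A}w_{lij}=f_{li}$.

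By Lemma 2(iii), $f_{lh}\leqslant g_h(r_h)-g_h(U_h)+n\delta$ for $h\in O_l$. Each site has at most one holder, and a site without a holder has $g_i(U_i)=0$. Hence the left-hand side of (6) is at most

$$\sum_{j\in A}\Big(\sum_lv_{lj}-\sum_{i\in I}u_{ij}\Big)+mn\delta. \tag{7}$$

We claim that for every pair $(l,i)$ of finite cost,

$$v_{lj}\leqslant\kappa_ic_{ij}+u_{ij}+w_{lij}+\delta. \tag{8}$$

If $i$ is not reserved, Lemma 4 gives

$$v_{lj}\leqslant R_{li}+c_{ij}\leqslant3c_{ij}+(R_{li}-2c_{ij})^+=3c_{ij}+u_{ij}+w_{lij}.$$

If $i$ is reserved, only $l$ can buy it, so it is bought at most once. As $f_{li}=0$, we have $R_{li}=U_i\leqslant\delta$, and Lemma 4 gives $v_{lj}\leqslant c_{ij}+\delta$. This proves (8).

Multiply (8) by $\bar x_{lij}$ and sum over $l$ and $i$. Use $\sum_l\bar x_{lij}\leqslant1$ on the terms $u_{ij}$, and $\bar x_{lij}\leqslant\bar y_{li}$ on the terms $w_{lij}$. This yields

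$$\sum_lv_{lj}-\sum_iu_{ij}\leqslant\sum_{l,i}\kappa_ic_{ij}\bar x_{lij}+\sum_{l,i}w_{lij}\bar y_{li}+k\delta .$$

Now sum over $j\in A$ and substitute into (7). Since $\sum_{j\in A}w_{lij}=f_{li}$ and $k\leqslant m$, we obtain (6). ∎

Put $\alpha=\exp(-1)$ and $\lambda=1/(1-\alpha)<1.582$.

**Theorem 1** *For every feasible solution $(x,y,z)$ of (P) and every $\eta>0$, Algorithm G returns a solution of cost at most*

$$\lambda F+D+\lambda E+\eta\ \leqslant\ \lambda F+3C+\lambda E+\eta .$$

*Its running time is polynomial in the encoding length of its input and in $(F+C+E)/\eta$.*

*Proof* We first work with the truncated data. Truncation does not increase $F$ or $D$.

For the analysis only, choose $\theta$ uniformly from $[\alpha,1]$ and let $A_\theta=\{j:1-z_j\geqslant\theta\}$. Some candidate of Step 2 accepts exactly $A_\theta$. If $A_\theta\ne\varnothing$, then by (1)–(3) the values

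$$\bar x_{lij}=\frac{x_{lij}}{1-z_j}\quad(j\in A_\theta),\qquad\bar y_{li}=\frac{y_{li}}{\theta}$$

satisfy the hypotheses of Lemma 5. So this candidate costs at most

$$\frac F\theta+\sum_{j\in A_\theta}\frac1{1-z_j}\sum_{l,i}\kappa_ic_{ij}x_{lij}+\sum_{j\notin A_\theta}e_j+\eta. \tag{9}$$

This bound also holds if $A_\theta=\varnothing$. We have

$$\mathbb E\Big[\frac1\theta\Big]=\frac{\ln(1/\alpha)}{1-\alpha}=\lambda,\qquad \Pr[j\in A_\theta]=\frac{(1-z_j-\alpha)^+}{1-\alpha}\leqslant1-z_j,\qquad \Pr[j\notin A_\theta]\leqslant\lambda z_j .$$

Thus the expectation of (9) is at most $\lambda F+D+\lambda E+\eta$. The truncated cost of the output is no larger.

This bound is less than $M$. Hence every opening cost and service cost paid by the output is less than $M$, and none of them was changed by the truncation. So the same bound holds for the original data.

By Lemma 3, each of the at most $n$ auctions makes $O(km^2nM/\eta)$ purchases. Levels are multiples of $\delta$, and each radius solves a piecewise linear equation with integer slopes at most $n$. Therefore all numbers have polynomial encoding length, and each purchase takes polynomial time. ∎

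If $F+C+E=0$, we take $\eta$ smaller than every positive number in the data. The output then has cost zero. We use this convention in the next two proofs.

**Corollary 1** *For every $\varepsilon>0$, a solution of cost at most $(3+\varepsilon)Z_{\rm LP}$ can be computed in time polynomial in the input size and $1/\varepsilon$. In particular, $\mathrm{OPT}\leqslant3Z_{\rm LP}$.*

*Proof* Apply Theorem 1 to an optimal solution of (P), with $\eta=\varepsilon Z_{\rm LP}$. The last assertion follows by letting $\varepsilon\to0$. ∎

When we compare with $\mathrm{OPT}$, the error term can be removed by guessing one connection of an optimal solution.

**Theorem 2** *The metric $k$-PUFLPWP has a deterministic 3-approximation algorithm that runs in polynomial time, with $k$ part of the input.*

*Proof* Let $N=nk$. For every pair $(l_0,i_0)$, modify the instance by reserving site $i_0$ for product $l_0$. That is, set its opening cost to zero for $l_0$ and to infinity for all other products. In the modified instance, minimize the linear function $2F+D+2E$ subject to (1)–(3), and let $\Phi$ be the minimum. Run Algorithm G on a minimizer with $\eta=\Phi/(3N)$. Since $F+C+E\leqslant\Phi$, this takes polynomial time.

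By Theorem 1, the resulting solution has cost at most

$$f_{l_0i_0}+\Big(1+\frac1{3N}\Big)\Phi \tag{10}$$

in the original instance. We output the cheapest among these $km$ solutions and the solution that rejects every client.

Fix an optimal solution, with opening, service and penalty costs $F^*$, $C^*$ and $E^*$. If it accepts no client, our output is optimal. Otherwise it makes at most $N$ connections. Let the most expensive one deliver product $l_0$ from site $i_0$, so that its cost is at least $C^*/N$.

The optimal solution remains feasible when $i_0$ is reserved for $l_0$, and in that instance $\kappa_{i_0}=1$. Hence, for this pair,

$$\Phi\leqslant2(F^*-f_{l_0i_0})+\Big(3-\frac2N\Big)C^*+2E^* .$$

Since $2\,(1+\frac1{3N})\leqslant\frac83$ and $(1+\frac1{3N})(3-\frac2N)\leqslant3$, the bound (10) is at most

$$\tfrac83F^*+3C^*+\tfrac83E^*\leqslant3\,\mathrm{OPT}. \qquad ∎$$

## 4 Lower Bounds for the $k$-PUFLPWP

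We first show that the constant in Corollary 1 is best possible.

**Theorem 3** *For every $k\geqslant2$, the supremum of $\mathrm{OPT}/Z_{\rm LP}$ over metric instances with $k$ products and $Z_{\rm LP}>0$ lies between $3-4/\sqrt k$ and $3$.*

*Proof* The upper bound is in Corollary 1. For the lower bound, let $q=\lceil\sqrt k\,\rceil$, so that $2\leqslant q\leqslant k$.

The clients are the $(q-1)$-element subsets of $[k]$, so $n=\binom k{q-1}$. Each has penalty $3k$. The sites are the $q$-element subsets and the singletons of $[k]$. Opening site $T$ for product $l$ costs zero if $l\in T$, and $3kn$ otherwise.

Client $P$ is *adjacent* to $k$ sites: the site $\{l\}$ for each $l\in P$, and the site $P\cup\{l\}$ for each $l\notin P$. A client and a site are at distance 1 if they are adjacent, and at distance 3 otherwise. Two distinct sites, or two distinct clients, are at distance 2. These distances form a metric.

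Set $y_{lT}=1$ whenever $l\in T$. Let each client take product $l$ from the adjacent site listed above for $l$. This is feasible for (P) and costs $kn$. Every client contributes at least $k$ to any solution of (P), so $Z_{\rm LP}=kn$.

Now consider an integral solution. If it pays a positive opening cost, its cost is at least $3kn$. Otherwise, let $N_P$ be the number of distinct products supplied at sites adjacent to $P$. Whether it is accepted or rejected, client $P$ costs at least $3k-2N_P$.

A product $l\notin P$ counts toward $N_P$ only if the site $P\cup\{l\}$ supplies $l$. Each $q$-element site supplies at most one product, so it accounts for at most one such pair $(P,l)$. Therefore

$$\sum_PN_P\leqslant(q-1)n+\binom kq=\Big(q-1+\frac{k-q+1}q\Big)n\leqslant2\sqrt k\,n .$$

Hence $\mathrm{OPT}\geqslant(3k-4\sqrt k)\,n=(3-4/\sqrt k)\,Z_{\rm LP}$. ∎

Our analysis uses the fact that all clients need the same products, since this is what makes the shares $u_{ij}$ independent of $l$. The assumption cannot be dropped.

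**Proposition 1** *Suppose that each client has its own set of required products, and must either receive all of them or be rejected. With $k$ part of the input, this problem has no polynomial-time constant-factor approximation algorithm unless $\mathrm P=\mathrm{NP}$, even if all service costs are zero.*

*Proof* Dinur et al. [21] proved that for every $q\geqslant3$ and $\varepsilon>0$, minimum vertex cover in $q$-uniform hypergraphs is NP-hard to approximate within $q-1-\varepsilon$.

Take such a hypergraph with vertex set $V$. Each vertex is a client with penalty 1. For each hyperedge $T$, create $q-1$ sites and $q$ products $(v,T)$, one for each $v\in T$. Product $(v,T)$ has opening cost zero at the sites of $T$, and $|V|$ elsewhere. Client $v$ requires the products $(v,T)$ with $T\ni v$.

A set of clients can be served at zero opening cost exactly when it contains no hyperedge, that is, when its complement is a vertex cover. A solution with positive opening cost is no cheaper than rejecting all of $V$. So the reduction preserves approximation ratios, and $q$ can be any constant. ∎

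## 5 Concluding Remarks

We have reduced the approximation ratio for the metric $k$-PUFLPWP from $2k+1$ to 3, with a running time that is polynomial in $k$. We have also shown that the integrality gap of the relaxation of Yang and Luo tends to 3 as $k$ grows.

Theorem 3 is a limit of this relaxation, not a hardness result. For $k=1$, better ratios are known [12]. It remains open whether a stronger relaxation, such as (P) together with the site constraints $\sum_ly_{li}\leqslant1$, gives a constant below 3 for all $k$ in the presence of penalties. Another question is the exact integrality gap of (P) for small $k\geqslant2$.
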